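# Overlapping datasets are as informative as complete data for random causal networks

Claude

*Autonomous unpublished manuscript*

## Abstract

When no dataset records all the variables of a system, the ION algorithm returns every causal structure that agrees with the independence relations of the separate datasets. We show that the datasets typically contain far more information than this. Consider a discrete Bayesian network with generic parameters on a random DAG with $n$ nodes and edge probability $p$. Suppose that a fixed number of datasets cover the variables, each measures at least $(p+\varepsilon)n$ of them, and they are connected by overlaps of $C\log n/p$ variables. Then, with probability tending to one, the entire joint distribution and the Markov equivalence class can be recovered, including all edges between variables that are never measured together. This holds from logarithmic to linear average degree, and for constant $p$ the threshold $pn$ is sharp. In contrast, once each dataset omits a fixed fraction of the variables, every method that uses only independence relations fails with probability tending to one.

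## 1 Introduction

Causal knowledge about a large system usually has to be assembled from studies that each measure part of it. Records from different studies often cannot be linked, so many pairs of variables are never observed together. Tillman, Danks and Glymour [1] asked what such data reveal about the causal structure over all the variables. Their ION algorithm addresses this question for one kind of evidence, the conditional independence relations within each dataset. We address it for the full distributions of the datasets.

To make the question precise, let $V$ be a set of $n$ variables with $q$ states each, generated by a Bayesian network with DAG $G$. There are $r$ datasets, measuring sets $V_1,\dots,V_r$ whose union is $V$. Each dataset may thus have many hidden confounders, but every variable is measured somewhere. A *rule* maps the $r$ marginal distributions to a Markov equivalence class. It *recovers* $G$ if it returns the class of $G$ for Lebesgue-almost every choice of conditional probability tables. With complete data, a single rule recovers every DAG.

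Like the simulations in [1], we evaluate rules on random graphs. Our *random DAG* orders $V$ uniformly at random and includes each forward edge independently with probability $p$. A rule may depend on $p$ and on the sets $V_i$, which are fixed before the graph is drawn. It is not told the order.

Earlier work suggests that much is lost when the data are split. ION and its successors [2][3] return sets of structures that can be very large, and Mayo-Wilson [4] studied the extent and frequency of this underdetermination. For in-degree $d$, the marginals on all sets of $d+1$ variables determine a distribution with known graph [5]. Liu and Chen [6] show that recovering *every* faithful DAG of in-degree $d$ from one collection of marginal tables requires every such set to be jointly measured. Under restrictions on functional form, more can be said about variables that are never measured together. There are results for linear chains [7], linear non-Gaussian models [8], additive models [9] and Gaussian undirected graphs [10]. We know of no earlier result that recovers typical networks with unrestricted tables from a bounded number of datasets.

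We prove that such recovery is possible, and we locate its threshold.

**Main Theorem.** Fix $\varepsilon>0$ and integers $q,r\ge2$. There is a constant $C$ such that the following hold as $n\to\infty$, for any $p=p(n)$ with $C\log n/n\le p\le1-\varepsilon$.

**(a)** Suppose that every $|V_i|\ge(p+\varepsilon)n$, and that each $V_i$ with $i\ge2$ shares at least $C\log n/p$ variables with some earlier set. Then there is a rule that, with probability tending to $1$, recovers the random DAG and also returns the joint distribution over $V$.

**(b)** If every $|V_i|\le(1-\varepsilon)n$, then any rule that uses only the independence relations within the datasets recovers the random DAG with probability tending to $0$.

**(c)** If every $|V_i|\le(p-\varepsilon)n$, then any rule at all recovers the random DAG with probability tending to $0$.

For example, let $p=1/2$ and take two datasets that each measure 51% of the variables. About 48% of all pairs are never measured together, and the visible independences involve only $O(\log n)$ variables. Yet in the large-sample limit these two datasets yield everything that a complete dataset would, including every effect of an intervention that it identifies. Part (b) does not conflict with completeness results for ION, which concern independence relations only.

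The proof uses several familiar ideas: solving for a table by inverting the matrix of a proxy [11], establishing generic rank at a special parameter value [12], and comparing models through Jacobian ranks [13] and tangent spaces [14]. The main new step concerns variables shared by two datasets. The table of such a variable *could* have been chosen to record any function of its parents. We show that, for generic identification, this possibility has the same effect as moving those parents from one dataset into the other.

## 2 The Minimal Fit Algorithm

### 2.1 Formal preliminaries

We write $A+v$ and $A-v$ for adding and removing a node. A node counts among its own ancestors and descendants. A set is *ancestral* if it contains the ancestors of its members. The space of real functions of the variables $X_Z$ is $\mathcal F(Z)$.

Let $\Theta_G$ be the set of strictly positive tables $\theta=(\theta_v(a\mid z))_{v\in V}$ for $G$. Its closure is $\overline\Theta_G$ and its dimension is $d(G)$. The joint distribution is $P=P_\theta$, with marginals $P^W$ and expectation $E$. Put
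$$\pi_W(\theta)=\big(P^{V_i\cap W}\big)_{i\le r},$$
so that $\pi=\pi_V$ lists the observable distributions.

A property is *generic* if it holds outside the zero set of a nonzero polynomial in $\theta$. Faithfulness to $G$ is generic [15]. We often use *specialization*: the generic rank of a matrix with polynomial entries is at least its rank at any point of $\overline\Theta_G$. At such a point a node may ignore some parents, or *copy* one parent exactly.

A *direction* is a family $\xi=(\xi_v(a\mid z))$ with $\sum_a\xi_v(a\mid z)=0$. It *fixes* $W$ at $\theta$ if the derivative of $P^W$ along $\xi$ is zero. If $O$ contains no descendant of $v$, then
$$P^{O+v}(o,a)=E\big[\theta_v(a\mid X_{\mathrm{pa}(v)})\,\mathbf 1\{X_O=o\}\big].\tag{1}$$
If in addition $\xi$ vanishes on the ancestors of $O\cup\mathrm{pa}(v)$, then the derivative of (1) along $\xi$ is
$$E\big[\xi_v(a\mid X_{\mathrm{pa}(v)})\,\mathbf 1\{X_O=o\}\big].\tag{2}$$

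We say that $O$ *resolves* a space of functions $\mathcal H$ if the map
$$f\mapsto\big(E[f\,\mathbf 1\{X_O=o\}]\big)_o$$
is injective on $\mathcal H$. Any superset of $O$ then resolves $\mathcal H$ as well.

Throughout Section 2 we assume the hypotheses of part (a). For $i\ge2$, choose $i^-<i$ such that $S_i=V_i\cap V_{i^-}$ has at least $C\log n/p$ elements. Set
$$\gamma=\varepsilon/100,\qquad \ell=\lceil C_0\log n/p\rceil .$$
Here $C_0$ is large in terms of $\varepsilon,q,r$, the constant $C$ is large in terms of all of these, and $n$ is sufficiently large. In particular $\ell\le\gamma n$.

Given a topological order $v_1,\dots,v_n$, write $\mathrm{pos}(v_j)=j$ and let $U_t$ consist of the first $\lfloor t\rfloor$ nodes. Put
$$O_i(c)=V_i\cap U_{(1-\varepsilon/4)\,\mathrm{pos}(c)}.$$
A DAG is *regular* if it has a topological order with the following five properties. We fix one such order for each regular DAG.

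- **(R1)** Let $\mathrm{pos}(c)>\ell$, let $v,w$ be nodes other than $c$, and let $i\le r$. Generically, $O_i(c)-v$ resolves $\mathcal F(\mathrm{pa}(c)+w)$. If $w\to v\to c$, it also resolves $\mathcal F(\mathrm{pa}(v))+\mathcal F(\mathrm{pa}(c)-v+w)$.
- **(R2)** For distinct $v,c$, we have $|\mathrm{pa}(v)|\ge p\,\mathrm{pos}(v)-\gamma pn$ and $|\mathrm{pa}(v)\cap\mathrm{pa}(c)|\le p^2\mathrm{pos}(v)+\gamma pn$. The tables of $U_\ell$ have at most $q^{\gamma pn}$ entries in total.
- **(R3)** If $\mathrm{pos}(v)\ge\mathrm{pos}(u)+\gamma n$, then $u$ is an ancestor of $v$.
- **(R4)** Inside $U_{n/4}$ there are vertex-disjoint directed paths, one from each node of $U_\ell$ to a node of $V_1$, such that the two ends of each edge lie in a common dataset. Paths of length zero are allowed.
- **(R5)** After $U_{n/2}$ there are disjoint intervals $I_r,\dots,I_2$ of the order, occurring in this sequence, such that every node before $I_i$ has a child in $S_i\cap I_i$.

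Section 3.1 shows that the random DAG is regular with probability tending to one.

Call an ancestral set $U$ *large* if $|U|\ge\lfloor n/2\rfloor$. Applying (R3) to the last node of $U$ gives
$$U_{|U|-\gamma n}\subseteq U\subseteq U_{|U|+\gamma n}.\tag{3}$$
Consequently, a large ancestral set contains $U_{n/4}$, and it contains $O_i(c)$ for each of its nodes $c$.

### 2.2 Formal statement of the algorithm

The input is $N$ independent records from each dataset.

1. **Enumerate:** List the regular DAGs $H$ on $V$ in nondecreasing order of $d(H)$.
2. **Fit:** For each $H$ in turn, test whether some $\theta\in\overline\Theta_H$ reproduces every empirical cell probability of every dataset to within $N^{-1/3}$.
3. **Return:** At the first success, output the Markov equivalence class of $H$ and the distribution $P_\theta$. If there is no success, output an arbitrary answer.

When the exact marginals are given, we use tolerance zero. This version is the rule in part (a).

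### 2.3 Correctness of the algorithm

In Lemmas 2.1–2.3, $G$ is regular and $\theta$ is generic. The first lemma determines one table from those before it.

**Lemma 2.1 (forward step).** Let $\mathrm{pos}(c)>\ell$, $v\ne c$ and $O=O_i(c)-v$. If $\xi$ fixes $O+c$ and vanishes on the ancestors of $O\cup\mathrm{pa}(c)$, then $\xi_c=0$.

*Proof.* The expression (2), written for $c$, is zero, and $O$ resolves $\mathcal F(\mathrm{pa}(c))$ by (R1). $\square$

The first $\ell$ nodes may have too few predecessors for this step. We reach them through their descendants.

**Lemma 2.2 (local identification).** Let $U$ be a large ancestral set. A direction that fixes every $V_i\cap U$ vanishes on $U$.

*Proof.* Put $b=\lfloor n/4\rfloor$. For $\ell\le j\le b$, let $W_j$ consist of the last node within $U_j$ of each path in (R4). Thus $W_\ell=U_\ell$ and $W_b\subseteq V_1$. We prove by induction on $j$ that, generically, a direction fixing $W_j$ and every $V_i\cap U_j$ vanishes on $U_j$.

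For $j=\ell$ this holds because the tables on $U_\ell$ are smooth functions of the positive distribution $P^{U_\ell}$. Let $j>\ell$ and $c=v_j$. If $c$ lies on no path, then $W_j=W_{j-1}$, and the claim follows from the induction hypothesis and Lemma 2.1.

Otherwise $c$ follows some node $u$ on a path, and $W_j=W_{j-1}-u+c$. Choose $V_i$ containing $u$ and $c$. The claim says that a polynomial matrix has full column rank, so it suffices to verify it at one point. Keep the tables on $U_{j-1}$ generic and let $c$ copy $u$.

Let $\xi$ satisfy the hypotheses of the claim at this point, and put $O=V_i\cap U_{j-1}$, which contains $u$. The derivative of $P^{O+c}(o,a)$ along $\xi$ is
$$\mathbf 1\{a=o_u\}\,\partial_\xi P^O(o)+E\big[\xi_c(a\mid X_{\mathrm{pa}(c)})\mathbf 1\{X_O=o\}\big].$$
Since $\xi$ fixes $O+c$, it also fixes $O$, so the second term is zero. By (R1), $\xi_c=0$.

Hence $c$ remains a copy of $u$ along $\xi$, and $P^{W_j}$ remains $P^{W_{j-1}}$ with one variable renamed. Therefore $\xi$ fixes $W_{j-1}$. By the induction hypothesis it vanishes on $U_{j-1}$, which completes the induction.

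Since $W_b\subseteq V_1$, a direction as in the lemma vanishes on $U_b$. Apply Lemma 2.1 to the remaining nodes of $U$ in order. $\square$

The causal order is unknown, so we next identify sinks by a dimension count. For $v\in U$, let $K(U,v)$ be the space of directions supported on $U$ that fix every $(V_i\cap U)-v$.

**Lemma 2.3 (sink detection).** Let $U$ be a large ancestral set of size $k$. A node $v\in U$ has no child in $U$ if and only if
$$\dim K(U,v)\ge q^{pk-2\gamma pn}.$$

*Proof.* Suppose $v$ has no child in $U$. Then $K(U,v)$ contains all directions supported on $v$. By (R3), $\mathrm{pos}(v)>k-\gamma n$, and (R2) gives the bound.

Now suppose $v$ has children in $U$, and let $c$ be the first. Let $K_0$ be the subspace of $K(U,v)$ that vanishes on $U_\ell$. Its codimension is at most $q^{\gamma pn}$. We claim that
$$\dim K_0\le q^{|\mathrm{pa}(v)\cap\mathrm{pa}(c)|+2}.\tag{4}$$
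This suffices. Indeed, (R2), (3) and $p\le1-\varepsilon$ give
$$|\mathrm{pa}(v)\cap\mathrm{pa}(c)|\le(1-\varepsilon)pk+2\gamma pn\le pk-30\gamma pn,$$
and so $\dim K(U,v)\le q^{\gamma pn}+q^{pk-30\gamma pn+2}<q^{pk-2\gamma pn}$.

If $\xi\in K_0$ and $\xi_v=0$, then Lemma 2.1, applied in order to the other nodes of $U\setminus U_\ell$, gives $\xi=0$. So $\xi\mapsto\xi_v$ is injective on $K_0$. This proves (4) if $v\in U_\ell$ or $\mathrm{pa}(v)\subseteq\mathrm{pa}(c)$.

In the remaining case, choose $w\in\mathrm{pa}(v)\setminus\mathrm{pa}(c)$ and a dataset $V_i$ containing $c$. Put $O=O_i(c)-v$ and $Y=\mathrm{pa}(c)-v$. Let $A$ consist of the nodes of $U$ before $c$, other than $v$. By the choice of $c$, the set $A$ is ancestral. It contains $O$, $Y$ and $\mathrm{pa}(v)$. By Lemma 2.1, every $\xi\in K_0$ vanishes on $A$.

It follows that $(\xi_v,\xi_c)$ lies in the kernel of the derivative, with respect to $(\theta_v,\theta_c)$, of
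$$P^{O+c}(o,b)=E\Big[\sum_a\theta_v(a\mid X_{\mathrm{pa}(v)})\,\theta_c(b\mid a,X_Y)\,\mathbf 1\{X_O=o\}\Big].$$
We bound the generic dimension of this kernel by specialization. Keep the tables on $A$ generic, let $v$ copy $w$, and let $c$ copy $v$. The derivative becomes
$$E\big[\big(\xi_v(b\mid X_{\mathrm{pa}(v)})+\xi_c(b\mid X_w,X_Y)\big)\mathbf 1\{X_O=o\}\big].$$
By the second part of (R1), this is zero for all $o$ only if the function in parentheses is identically zero. In that case $\xi_v$ determines $\xi_c$, and each $\xi_v(b\mid\cdot)$ depends only on the variables in $(\mathrm{pa}(v)\cap Y)+w$. The kernel therefore has dimension at most the right side of (4). $\square$

We now compare two models that produce the same family of marginals. Primes refer to the second model.

**Lemma 2.4 (agreement of joint distributions).** Let $G,G'$ be regular. Let $\varphi$ be a diffeomorphism between nonempty open sets of generic parameters of $G$ and $G'$, with $\pi'(\varphi(\theta))=\pi(\theta)$. Then $P'_{\varphi(\theta)}=P_\theta$ throughout its domain.

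*Proof.* Call a set $W$ *settled* if $P^W_\theta=P'^W_{\varphi(\theta)}$ throughout the domain. Every $V_i$ is settled, and so is every subset of a settled set. The symbols $v_k$ and $U_k$ refer to the order of $G$.

*Step 1: $U_k$ is ancestral in $G'$ for all $k\ge\lfloor n/2\rfloor$.* This is clear for $k=n$. Suppose it holds for some $k>\lfloor n/2\rfloor$. By Lemma 2.2, in either graph,
$$\dim K(U_k,v_k)=\operatorname{rank}d\pi_{U_k}-\operatorname{rank}d\pi_{U_{k-1}}.$$
Both ranks are the same for the two graphs, because $\varphi$ is a diffeomorphism that preserves the marginals. In $G$, the node $v_k$ has no child in $U_k$. By Lemma 2.3 the same holds in $G'$, so $U_{k-1}$ is ancestral in $G'$.

*Step 2: changing one table.* Fix $k>\lfloor n/2\rfloor$, put $v=v_k$, and choose $V_i$ containing $v$. Let $O=V_i\cap U_{k-1}$. By (R3) and (3) for $G'$, we have $\mathrm{pos}'(v)>\ell$ and $O\supseteq O'_i(v)$. Hence, under $P'$, the set $O$ resolves $\mathcal F(\mathrm{pa}'(v)+u)$ for every $u\ne v$.

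Fix a nonzero function $h$ on the states with $\sum_ah(a)=0$. For $f\in\mathcal F(\mathrm{pa}(v))$, let $\xi$ be supported on $v$ with $\xi_v(a\mid z)=h(a)f(z)$, and let $\xi'=d\varphi(\xi)$. The direction $\xi$ fixes $U_{k-1}$, so $\xi'$ fixes the intersection of $U_{k-1}$ with every dataset. By Lemma 2.2, $\xi'$ vanishes on $U_{k-1}$. Therefore, whenever $W\subseteq U_{k-1}$ and $W+v$ is settled, (2) gives
$$E\big[h(a)f\,\mathbf 1\{X_W=x\}\big]=E'\big[\xi'_v(a\mid X_{\mathrm{pa}'(v)})\,\mathbf 1\{X_W=x\}\big].\tag{5}$$

We claim the following.

> $(*)$ If $Y\subseteq\mathrm{pa}(v)$ and $O\cup Y$ is settled, then $Y\subseteq\mathrm{pa}'(v)$, and $\xi'_v=hf$ for every $f\in\mathcal F(Y)$.

To see this, take $W=O$ in (5). Since $O\cup Y$ is settled, the left side can be computed under $P'$. Thus $\xi'_v(a\mid\cdot)-h(a)f$ has zero conditional expectation given $X_O$ under $P'$.

First let $f$ be a nonconstant function of a single variable $u\in Y$. The difference lies in $\mathcal F(\mathrm{pa}'(v)+u)$, so it is zero. This forces $u\in\mathrm{pa}'(v)$, and hence $Y\subseteq\mathrm{pa}'(v)$. For general $f\in\mathcal F(Y)$ the difference now lies in $\mathcal F(\mathrm{pa}'(v))$, and is again zero. This proves $(*)$.

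*Step 3: $U_{n/2}$ is settled.* Apply $(*)$ with $Y=\mathrm{pa}(v)\cap V_i$, which is a subset of $O$. Substituting $\xi'_v=hf$ in (5) shows that, for $W\subseteq U_{k-1}$,
$$W+v\text{ is settled}\quad\Longrightarrow\quad W\cup(\mathrm{pa}(v)\cap V_i)\text{ is settled}.\tag{6}$$

Start with the settled set $V_1$ and visit $v_n,v_{n-1},\dots,v_{\lfloor n/2\rfloor+1}$. Delete each visited node from the current set. If that node lies in $S_i\cap I_i$, also add its parents in $V_i$.

Every node of $S_i\cap I_i$ is present when it is visited. Indeed, it lies in $V_{i^-}$. If $i^-=1$, it was present from the start. Otherwise it precedes $I_{i^-}$, and by (R5) it was added while that interval was being visited. So (6) applies at each addition, and the current set remains settled. Every node of $U_{n/2}$ lies in some dataset, so by (R5) the final set is $U_{n/2}$.

*Step 4: $V$ is settled.* Suppose $U_{k-1}$ is settled, where $k>\lfloor n/2\rfloor$, and use the notation of Step 2. Applying $(*)$ with $Y=\mathrm{pa}(v)$ gives $\mathrm{pa}(v)\subseteq\mathrm{pa}'(v)$. The function $\theta_v(a\mid\cdot)-\theta'_v(a\mid\cdot)$ thus lies in $\mathcal F(\mathrm{pa}'(v))$. By (1), it has zero conditional expectation given $X_O$, so it is zero. Hence $U_k$ is settled, and induction on $k$ finishes the proof. $\square$

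To pass from families of marginals to a single list of them, we use standard facts about semialgebraic sets [16]. They are closed under Boolean operations and projections. Semialgebraic maps do not increase dimension, and injective ones preserve it. A semialgebraic set of positive measure has an interior point. Finally, a semialgebraic relation admits a semialgebraic choice function, and a semialgebraic function on an open set is $C^1$ on a dense open subset.

**Theorem 2.5 (correctness).** Let $G$ be regular. For almost every $\theta\in\Theta_G$, the Minimal Fit algorithm applied to the exact marginals returns the class of $G$ and the distribution $P_\theta$. Applied to samples, it almost surely returns that class for all large $N$, and its output distribution converges to $P_\theta$.

*Proof.* Let $\Gamma_G\subseteq\Theta_G$ be the complement of the zero set of a nonzero polynomial, chosen so that faithfulness, (R1) and the preceding lemmas hold on it. By Lemma 2.2, $\pi$ is an immersion on $\Gamma_G$. The preimage in $\Gamma_G$ of a semialgebraic set of dimension below $d(G)$ is therefore null.

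Consider a regular $G'$ with $d(G')\le d(G)$. If the inequality is strict, discard the preimage of $\pi'(\overline\Theta_{G'})$. If equality holds, discard the preimage of $\pi'(\overline\Theta_{G'}\setminus\Gamma_{G'})$, and also discard
$$B=\{\theta\in\Gamma_G:\ \text{some }\theta'\in\Gamma_{G'}\text{ has }\pi'(\theta')=\pi(\theta)\text{ and }P'_{\theta'}\ne P_\theta\}.$$

The set $B$ is null. Otherwise we could choose $\theta'=\varphi(\theta)$ to be $C^1$ on an open subset of $B$. Since $d\pi'\circ d\varphi=d\pi$ is injective and the dimensions agree, $\varphi$ would be a local diffeomorphism. This contradicts Lemma 2.4.

There are finitely many graphs $G'$, so we have discarded a null set. For every remaining $\theta\in\Gamma_G$, any exact fit by a regular $G'$ with $d(G')\le d(G)$ has joint distribution $P_\theta$. That distribution is faithful to both graphs, so they are Markov equivalent. Since $G$ itself fits, the first assertion follows.

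With samples, Hoeffding's inequality and the Borel–Cantelli lemma show that, almost surely, all cell errors are eventually below $N^{-1/3}$. So $G$ eventually passes the test. Any graph whose compact set of marginals omits $\pi(\theta)$ eventually fails it. Every limit point of the fitted parameters is an exact fit, and the second assertion follows by compactness. $\square$

### 2.4 Complexity of the algorithm

Regularity is a finite list of combinatorial and polynomial rank conditions, and each fit is a system of polynomial inequalities. Every step can therefore be carried out. The search is exhaustive, however, and we claim no useful bound on running time or sample size. The purpose of the algorithm is to establish what the data determine. The result does not rely on exponentially large tables: at the sparse end of our range, where $pn=O(\log n)$, the network has polynomially many parameters with probability tending to one.

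## 3 Results for Random Structures

We say that an event holds *with high probability* if its probability tends to one. We use the usual exponential tail bounds for binomial and hypergeometric variables.

### 3.1 Datasets above the threshold

We first give two lemmas on resolving spaces of functions, and one on directed paths.

**Lemma 3.1 (resolution in a clique).** Let $O,Z_1,\dots,Z_t$ be subsets of a set $B$ of variables, and let $\mathcal H=\sum_i\mathcal F(Z_i)$. If $\dim\mathcal H\le q^{|O|}$, then $O$ resolves $\mathcal H$ under some distribution on $B$.

*Proof.* We use the deficiency form of Rado's theorem [17, §11.2]. Given finitely many nonempty finite sets of vectors, one can choose a vector from each so that the choices span dimension at least $d$, provided that after deleting any $s$ of the sets, the rest span dimension at least $d-s$.

For each value $o$ of $X_O$, take the set of evaluation functionals on $\mathcal H$ at configurations $x$ with $x_O=o$. Let $\Omega$ be a set of such values, and let $\mathcal H_\Omega$ consist of the functions in $\mathcal H$ that vanish whenever $x_O\notin\Omega$. The sets indexed outside $\Omega$ span dimension $\dim\mathcal H-\dim\mathcal H_\Omega$. We must therefore show that $\dim\mathcal H_\Omega\le|\Omega|$.

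Permutations of the states of individual variables preserve $\mathcal H$ and act transitively on configurations. Hence the orthogonal projection onto $\mathcal H$ has constant diagonal, equal to $q^{-|B|}\dim\mathcal H\le q^{|O|-|B|}$. The projection onto $\mathcal H_\Omega$ has diagonal no larger, supported on at most $|\Omega|q^{|B|-|O|}$ configurations. Taking its trace gives the required bound.

We obtain one configuration for each $o$, such that no nonzero member of $\mathcal H$ vanishes at all of them. The uniform distribution on these configurations works. $\square$

**Lemma 3.2 (resolution in a random graph).** Fix $\beta>0$ and $t$. Let $T$ be an ordered set of $m$ nodes, with forward edges included independently with probability $p$. Let $O,Z_1,\dots,Z_t$ be fixed subsets of $T$. Then $O$ generically resolves $\sum_i\mathcal F(Z_i)$, except with probability

1. at most $m(1-p)^{\beta m}$, if $|O|\ge|\bigcup_iZ_i|+\beta m$;
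2. at most $e^{-\kappa m}$, if $|O|\ge\max_i|Z_i|+\beta m$, $p\ge\beta$ and $m$ is large. Here $\kappa>0$ depends only on $\beta,q,t$.

The conclusion carries over to any DAG containing this graph.

*Proof.* It suffices to find one parameter value at which $O$ resolves the space. The last assertion then follows by letting the nodes of $T$ ignore any additional parents.

(1) Put $Z=\bigcup_iZ_i$. Greedily match each node of $Z\setminus O$ to an unused neighbor in $O\setminus Z$. Each step inspects at least $\beta m$ new pairs, which gives the failure bound. On each matched edge let the child copy the parent, and make all other nodes independent and uniform. Then $X_Z$ is uniform and is a function of $X_O$, so $O$ resolves $\mathcal F(Z)$.

(2) Choose a large constant $L$. Set aside fewer than $L$ nodes of $O$ so that the number remaining is $LM$ for an integer $M$. Sort these nodes by their pattern of membership in $O,Z_1,\dots,Z_t$, and cut the list into $L$ columns of size $M$. At most $2^{t+1}$ columns contain more than one pattern. So every set $B$ with one node from each column satisfies
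$$|B\cap O|-|B\cap Z_i|\ge\beta L-2^{t+2}-2\ge\log_qt\qquad\text{for all }i.$$

We partition the columns into cliques of this form, adding one column at a time. Each addition requires a perfect matching between the current cliques and the next column. The relevant bipartite graph has independent edges of probability at least $\beta^L$. By Hall's theorem and a union bound, it lacks a perfect matching with probability exponentially small in $M$.

Make the cliques independent, and treat the set-aside nodes as independent uniform singletons. A clique can carry any distribution. On each clique $B$, choose the distribution that Lemma 3.1 provides for $O\cap B$ and $\mathcal H_B=\sum_i\mathcal F(Z_i\cap B)$. The map defining resolution is then the tensor product of the maps for the blocks. It is injective on $\bigotimes_B\mathcal H_B$, taken over all blocks, and this space contains every $\mathcal F(Z_i)$. $\square$

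**Lemma 3.3 (directed paths).** Fix the order, and let $T$ be a set of $m$ nodes lying between $u$ and $v$. Except with probability at most $3p^{-1}e^{-pm/8}$, there is a directed path from $u$ to $v$ with its interior in $T$.

*Proof.* Reveal the nodes of $T$ in order. Let $D_k$ count $u$ and those of the first $k$ nodes that it reaches within $T$. While $D_k\le1/p$, the next node is reached with probability at least $pD_k/2$. The conditional expectation of $1/D_{k+1}$ is then at most $(1-p/4)/D_k$. Hence the expectation of $\mathbf 1\{D_k\le1/p\}/D_k$ is at most $e^{-pk/4}$, and
$$\Pr(D_k\le1/p)\le p^{-1}e^{-pk/4}.$$
Take $k=\lceil m/2\rceil$. If $D_k>1/p$, then each remaining node, independently and with probability at least $p/2$, is both a child of one of these $D_k$ nodes and a parent of $v$. The chance that none is such a node is at most $2e^{-pm/4}$. $\square$

**Theorem 3.4 (regularity).** Under the hypotheses of part (a), the random DAG is regular with high probability.

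*Proof.* We use the order that generated the graph.

(R1) Since $\ell\ge C_0\log n$, the following size bounds hold with high probability for all $j>\ell$. Each $O_i(v_j)$ has at least $(p+2\varepsilon/3)j$ nodes, and each node of $U_j$ has at most $(p+\varepsilon/12)j$ parents.

Fix $c=v_j$, $v$, $w$ and $i$. For the first assertion of (R1), condition on the order and $\mathrm{pa}(c)$, and take $T=U_{j-1}+w$. For the second, condition also on $\mathrm{pa}(v)$, and take $T=U_{j-1}-v$. In both cases the edges within $T$ remain independent.

When the exposed sets satisfy the size bounds, Lemma 3.2 applies with $\beta=\varepsilon/5$. We use its first case if $p\le\varepsilon/4$, and its second case otherwise. The failure probability is at most $n^{-4}$ for large $C_0$. There are at most $rn^3$ choices of $c,v,w,i$.

(R2) The quantities $|\mathrm{pa}(v)|$ and $|\mathrm{pa}(v)\cap\mathrm{pa}(c)|$ are binomial with means at most $pn$. Since $pn\ge C\log n$, with high probability all are within $\gamma pn/3$ of their means. This gives the two inequalities. For large $C$, it also shows that nodes of $U_\ell$ have at most $\gamma pn/2$ parents. Their tables then have at most $nq^{1+\gamma pn/2}\le q^{\gamma pn}$ entries.

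(R3) Apply Lemma 3.3 with $m\ge\gamma n-1$, and take a union bound over pairs.

(R5) Divide the positions in $(n/2,n]$ into nearly equal consecutive intervals $I_r,\dots,I_2$. With high probability, each $I_i$ contains at least $|S_i|/(16r)\ge2\ell$ nodes of $S_i$. Then (R5) fails with probability at most $rn(1-p)^{2\ell}$.

(R4) Divide the positions in $(n/8,n/4]$ in the same way into $J_r,\dots,J_2$. With high probability, each $J_i$ contains at least $2\ell$ nodes of $S_i$. Build the paths one at a time. Start at a node of $U_\ell$, with an index $i$ such that $V_i$ contains it. While $i>1$, move to an unused child in $S_i\cap J_i$ and replace $i$ by $i^-$.

Each edge used lies within a dataset, and the path ends in $V_1$. Each step has at least $\ell$ unused candidates and inspects only new pairs. The total failure probability is at most $r\ell(1-p)^\ell$. $\square$

Theorems 2.5 and 3.4 prove part (a). They also give a guarantee for ordinary Bayesian model selection, which searches over all DAGs and makes no reference to regularity.

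**Corollary 3.5 (Bayesian selection).** Assume the hypotheses of part (a). Draw the random DAG, then its tables from any prior with a density, then $N$ records for each dataset. The probability that the most probable equivalence class a posteriori is correct tends to one, as first $N\to\infty$ and then $n\to\infty$.

*Proof.* This choice maximizes the probability of being correct, so it does at least as well as Minimal Fit. By Theorem 2.5 and Fatou's lemma, its limiting success probability is at least the probability that $G$ is regular. $\square$

This posterior is the kind of score that Structural EM [18] tries to maximize. The corollary concerns its global maximum, and does not say that local search will find it.

### 3.2 Comparison with ION

ION sees the datasets only through their independence relations. The next theorem shows how few of these there are, and proves part (b).

**Theorem 3.6 (loss of independence information).** Let $C\log n/n\le p\le1-\varepsilon$, and suppose each dataset omits at least $\varepsilon n$ variables. With high probability, whenever $u$ and $v$ are d-separated given $Z$ and $\{u,v\}\cup Z$ lies in one dataset, all these nodes lie in $U_\ell$. Consequently, any rule based on these relations recovers $G$ with probability tending to zero.

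*Proof.* Fix a dataset, and call the variables it omits hidden. With high probability, for all $j>\ell$, each of the position intervals $(0,j/4]$, $(j/4,j/2]$ and $(j/2,j)$ contains at least $\varepsilon j/5$ hidden nodes.

Let $y=v_j$ with $j>\ell$, and let $u$ precede $y$. If $\mathrm{pos}(u)\le j/2$, Lemma 3.3 gives a directed path from $u$ to $y$ through hidden nodes of the third interval. Otherwise it gives directed paths from a hidden node of the first interval to both $u$ and $y$, through hidden nodes of the second. Each failure probability is at most $n^{-3}$ for large $C_0$. So with high probability, every such $u$ is joined to $y$ by a walk that has no colliders, has hidden interior, and points into $y$.

Now let $\{u,v\}\cup Z$ lie in the dataset, and suppose its last node $y$ is outside $U_\ell$. If $y\in\{u,v\}$, one of these walks d-connects $u$ and $v$ given $Z$. If $y\in Z$, join the walks from $u$ and from $v$ at $y$. The only collider is in $Z$ and no noncollider is, so $u$ and $v$ are again d-connected.

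The d-separations among nodes of the ancestral set $U_\ell$ depend only on the subgraph on that set. Thus, with high probability and for almost all tables, the input to the rule is a function of this labeled subgraph. Given the order and this subgraph, at least $n^2/4$ other adjacencies remain independent. Markov equivalent DAGs have the same adjacencies, so any fixed class has conditional probability at most $\max(p,1-p)^{n^2/4}$. This tends to zero. $\square$

### 3.3 Datasets below the threshold

Lemma 3.2 also proves part (c). The roles are now reversed: the parents of a node resolve the functions of the measured variables.

**Theorem 3.7 (sharpness).** If $p\le1-\varepsilon$ and every $|V_i|\le(p-\varepsilon)n$, then any rule recovers $G$ with probability tending to zero.

*Proof.* Let $v$ be the last node, and put
$$\mathcal H=\sum_{i:\,v\in V_i}\mathcal F(V_i-v).$$
Call a possible parent set $Z$ of $v$ *saturating* if it generically resolves $\mathcal H$ in $G-v$. The true parent set is independent of the edges of $G-v$, and has at least $(p-\varepsilon/2)n$ nodes with high probability. Since $p\ge\varepsilon$, the second case of Lemma 3.2 shows that it is saturating with high probability.

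Fix $G-v$ and generic tables for it. The marginals are then determined by the $q$ linear functionals
$$\lambda_a(g)=E\big[g\,\theta_v(a\mid X_Z)\big],\qquad g\in\mathcal H.$$
If $Z$ is saturating, the map from $\mathcal F(Z)$ to the dual of $\mathcal H$ given by $f\mapsto(g\mapsto E[gf])$ is onto, because its transpose is injective. So $\theta_v\mapsto(\lambda_a)_a$ extends to an affine map onto the space of all $q$-tuples of functionals with sum $E$. The uniform table maps to the same point for every $Z$. Hence the positive tables for two saturating sets cover a common neighborhood of that point.

Suppose a rule recovered both resulting graphs. By Fubini's theorem, we could fix generic tables on $G-v$ at which it is correct for almost every last table of either graph. Since both affine maps are onto, it would return both equivalence classes at almost every point of the common neighborhood. This is impossible, because the two graphs have different adjacencies.

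Thus, given the order and $G-v$, the rule recovers $G$ for at most one saturating parent set. That set occurs with probability at most $(1-\varepsilon)^{n-1}$. $\square$

## 4 Conclusion

The large output sets of ION and related algorithms suggest that splitting variables across datasets destroys most of the information about causal structure. For random discrete networks, the loss comes instead from reducing each dataset to its independence relations. Once the datasets are somewhat larger than the parent sets, and modestly overlapping, their distributions suffice to recover the joint distribution and the equivalence class. For constant edge probability, no rule can do this when all the datasets are somewhat smaller than that threshold.

These are asymptotic, average-case results for generic tables, and they assume that every variable is measured somewhere. A lower bound on the degree is also needed for exact recovery, since an isolated edge between two variables that are never measured together leaves no trace in any dataset. The main open problem is to extract this additional information efficiently, with a useful bound on the sample size.
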